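# How Many Analyses Can an AI-Augmented Dataset Support? Sharp Limits of Data Augmentation for Market Research

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responses generated by a large language model (LLM) can be combined with $m$ human responses in two ways. Correcting the labels produces a dataset, but the existing guarantee requires a correct model of the human–AI discrepancy. Correcting the estimating equation needs no such model, but it uses negative weights and produces no dataset. We determine when both advantages can be had at once. If the dataset must support $M=o(m)$ bounded statistics, a linear program relabels the AI data so that every statistic retains the full precision of the debiased estimator. The discrepancy model need not be correct. The threshold is sharp: in a factorial conjoint design with $M/m\to\infty$, no dataset of any kind has asymptotically smaller worst-case error than the human responses alone, although debiasing can save any given fraction of them. If the AI disagrees with humans at rate at most $\eta$, we show that the minimax squared error of a dataset is of order
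$$\min\Big\{\eta^2,\ \frac1m,\ \frac{\eta}{m}\log\Big(e+\frac{M}{\eta m}\Big)\Big\}$$
for all $m$, $M$ and $\eta$.

## 1. Introduction

Conjoint studies are limited by the cost of human respondents. An LLM can answer the same questions almost for free, but its answers are biased. Wang, Zhang and Zhang (2024), henceforth WZZ, proposed a remedy called the AI-Augmented Estimator (AAE). A first stage learns the probability of each human choice given the product features and the AI's choice. A second stage relabels a large AI-generated sample with these probabilities and fits a multinomial logit (MNL) model to it.

The relabeled sample is a dataset. It can be tabulated, fitted with several specifications, or handed to a client who uses ordinary software. The guarantees of WZZ, however, assume that the first stage is correctly specified.

Prediction-powered inference (PPI) and its successors remove this assumption by subtracting an estimate of the bias. The subtraction gives some records negative weight. An estimated share can then be negative, and the corrected likelihood can fail to have a maximizer. WZZ report that PPI breaks down in their small-sample experiments.

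This leads to our research question: *Without a correct first stage, can human and AI responses be merged into one dataset that is as precise as debiased estimation?* The answer depends on the number $M$ of statistics that the dataset must support. We make two contributions.

*A sharp threshold for data augmentation.* We give a first stage that retains all the savings of debiased estimation whenever $M=o(m)$ (Theorem 4.2). It works for every design and every list of bounded statistics, and it needs only an overlap condition. The second stage of AAE is unchanged, and one dataset serves all MNL specifications of fixed dimension drawn from $M$ candidate features (Corollary 4.3). Conversely, when $M/m\to\infty$ the savings can vanish entirely (Theorem 4.4). This converse covers every procedure that outputs a dataset, including pooling, reweighting, imputation and sampling from a fine-tuned LLM. It holds even if human choice probabilities are known in advance up to a vanishing error.

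*The minimax price of producing a dataset.* We determine the best achievable error, up to constants, for every sample size, number of statistics and AI error rate $\eta$ (Theorem 4.6). Requiring a dataset multiplies the error by $\log(e+M/(\eta m))$, until it becomes as good to use only the human responses or only the AI responses.

Section 2 reviews related work. Section 3 sets up the model and the procedure, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2. Literature

*Debiased estimation with AI labels.* PPI (Angelopoulos et al. 2023), its recalibrated version (Ji et al. 2025) and generative augmented inference (Lu et al. 2026) build on the augmented estimating equations of Robins et al. (1994). They are valid without a parametric first stage, and the best of them are semiparametrically efficient. They are our benchmark. They do not address whether a dataset can reproduce their precision.

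*Calibration and plug-in estimation.* Calibration weighting (Deville and Särndal 1992, Lee and Kim 2026) and targeted maximum likelihood (van der Laan and Rubin 2006) adjust a distribution so that a fixed set of targets is estimated efficiently. Bickel and Ritov (2003) ask when one nonparametric estimate can be plugged into many functionals. Multiaccurate predictors (Hébert-Johnson et al. 2018) and approximate balancing weights (Athey et al. 2018) match $M$ moments to within order $\sqrt{\log M/m}$. That tolerance exceeds the standard error of the human sample, so by itself it cannot establish any saving. Hayakawa (2026) studies the related question of how far a mean lies from the convex hull of a sample. We obtain a tolerance of $o(m^{-1/2})$ for all $M=o(m)$, with matching lower bounds.

*The cost of releasing microdata.* The closest conceptual precedent is Abowd et al. (2021). They show that a differentially private mechanism loses logarithmic factors in per-query error if it must output a positively weighted dataset. We use their error criterion. Projecting noisy answers onto datasets by linear programming also comes from that literature (Barak et al. 2007). Our problem has no privacy constraint. The error comes from sampling, and the raw human sample is itself an admissible dataset.

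*Technical sources.* The upper bound uses Maurey's random approximation of convex combinations, as in Schapire et al. (1998), applied separately at each level of a function. Related bounds for convex hulls appear in Bellec (2019). Logarithms of the form $\log(M/m)$ are familiar from Spencer (1985). The lower bounds hide a small effect in a random direction, in the spirit of Robins and Ritov (1997), and then use positivity of the dataset. Proposition 4.5 uses the change of measure of Brown and Low (1996).

## 3. Model and the Projection Approach

### 3.1. Setup

We use the sampling model of WZZ. A choice task has features $x$, an AI label $z$ and a human label $y$, with $y,z\in\mathcal K^+=\{0,\dots,k\}$. Write $w=(x,z)$ and $g_j(w)=\mathbb P(y=j\mid w)$. The set of possible tasks is finite, and no upper bound below depends on its size. Let $P$ be the law of $(w,y)$ and $P_W$ the law of $w$.

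The *primary data* are $m$ i.i.d. draws of $(w,y)$, with empirical measure $P_m$. The *auxiliary data* are $n\ge m$ further independent draws of $w$, with empirical measure $P_n$. We allow $n=\infty$, which means that $P_n=P_W$ is known. For a measure $Q$, we write $Qh$ for the integral of $h$.

An **augmented dataset** is a probability measure $Q$ on pairs $(w,y)$, computed from the data by any rule, possibly randomized. Its records may be invented and may carry any nonnegative weights. It is a **relabeling** if
$$Qh=P_n\sum_{j\in\mathcal K^+}\hat g_j(w)h(w,j)$$
for some data-dependent probability vectors $\hat g(w)$. Every version of AAE fits its second stage to a relabeling.

The users of the dataset care about a list $\mathcal H=\{h_1,\dots,h_M\}$ of **statistics** $h_l(w,y)\in[-1,1]$. Examples are choice shares within segments, marginal effects and interactions. If $h_l(w,j)$ is the $l$-th feature of option $j$, with $h_l(w,0)=0$, these are the sufficient statistics of the MNL model. For a class $\mathcal G$ of possible choice probabilities, define
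$$\mathsf{Risk}(Q)=\sup_{g\in\mathcal G}\ \max_{h\in\mathcal H}\ \mathbb E\,(Qh-Ph)^2 .$$
The maximum is outside the expectation, so there is no penalty for multiple comparisons. In particular, the human sample has $\mathsf{Risk}(P_m)\le 1/m$ for every $M$.

### 3.2. The Debiased Benchmark

Let $\tilde g(w)$ be a *working model* of the choice probabilities. It is fixed, or trained on separate data on which we condition, and it may be wrong. With $\tilde h(w)=\sum_j\tilde g_j(w)h(w,j)$, the debiased estimator is
$$\hat\nu h=P_n\tilde h+P_m(h-\tilde h).$$
It is unbiased, with variance
$$V(h)=\frac{\operatorname{Var}(h-\tilde h)}m+\frac{\operatorname{Var}(\tilde h)}n .$$
The choice $\tilde g_j(w)=\mathbb 1\{z=j\}$ gives PPI. The choice $\tilde g=g$ attains the semiparametric efficiency bound as $n/m\to\infty$. In general, $\hat\nu$ is only a signed measure.

**Example 3.1 (Debiased Estimates Need Not Come from a Dataset).** Take $n=\infty$ and $M\le m$ disjoint segments, each of probability $1/(2m)$. The AI always buys, and humans buy with probability $1/2$. Let $h_l$ indicate a purchase in segment $l$. PPI gives
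$$\hat\nu h_l=\frac1{2m}-\frac{\#\{\text{human non-buyers in segment } l\}}m .$$
With probability at least $1-e^{-M/4}$, one of these estimates is negative. No dataset reproduces it. The PPI logit likelihood with these features then has no maximizer, because its first-order condition equates $\hat\nu h_l$ to a positive number.

### 3.3. Estimation with Projected Labels

Since an exact match may be impossible, we take the nearest relabeling.

> **Projected AI-Augmented Estimation**
>
> **Step 1.** Compute $\hat\nu h_1,\dots,\hat\nu h_M$. Let $\hat Q$ be a relabeling that attains
> $$\Delta=\min_{Q\text{ a relabeling}}\ \max_{l\le M}|Qh_l-\hat\nu h_l| .$$
> **Step 2.** Analyze $\hat Q$ as ordinary data. For an MNL model with choice probabilities $\sigma_j(x;\beta)$, let $\hat\beta$ maximize $\hat Q\log\sigma_y(x;\beta)$.

For finite $n$, Step 1 is a linear program with at most $n(k+1)+1$ variables. Step 2 is the second stage of AAE.

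## 4. Theoretical Properties of Augmented Datasets

Define the increasing function
$$\lambda(t)=\begin{cases}t\log(e/t),&0<t\le1,\\ \log(et),&t\ge1.\end{cases}$$
Note that $\lambda(t)\to0$ as $t\to0$.

### 4.1. Full Savings below the Threshold

**Assumption 4.1 (Overlap).** There is $c\in(0,1]$ such that $g_j(w)\ge c\,\tilde g_j(w)$ for all $w$ and $j$.

This holds for every working model if each option is chosen with probability at least $c$. WZZ impose a lower bound of the same kind.

**Theorem 4.2 (Finite-Sample Cost of Relabeling).** *Under Assumption 4.1, for every $P$, $\mathcal H$ and $n\ge m$,*
$$\mathbb E\,\Delta^2\le C\,\frac{\lambda(M/m)}m ,$$
*where $C$ depends only on $c$ and $k$. Consequently, for every $h\in\mathcal H$,*
$$\sqrt{\mathbb E(\hat Qh-Ph)^2}\le\sqrt{V(h)}+\sqrt{C\lambda(M/m)/m}.$$

For $M\le m$, the gap $\Delta$ is at most of order $\sqrt{M\log(em/M)}/m$. It is negligible against $m^{-1/2}$ whenever $M=o(m)$. By comparison, the true labels typically miss the debiased estimates by order $\sqrt{\log M/m}$. The theorem says that some other valid labels come much closer.

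We next apply this to the best-in-class MNL parameter of WZZ. Let $h_l(w,j)$ be the $l$-th of $M$ candidate features of option $j$. For a specification that uses $d$ of them, let $\beta^*$ maximize $P\log\sigma_y(x;\beta)$. Let $\psi(w,y)$ be the score at $\beta^*$, and let $-\Omega$ be the expected Hessian there.

**Corollary 4.3 (AAE without a Correct First Stage).** *Let $m\to\infty$ with $c,k,d$ fixed, $M=o(m)$ and Assumption 4.1 in force. For any sequence of specifications with $\|\beta^*\|$ and $\|\Omega^{-1}\|$ bounded, $\hat\beta$ exists with probability tending to one, and*
$$\hat\beta-\beta^*=\Omega^{-1}\hat\nu\psi+o_P(m^{-1/2}).$$
*If also $n/m\to\infty$ and $P\|\tilde g-g\|^2\to0$, then $m$ times the covariance of the leading term equals $\Omega^{-1}\mathbb E[\operatorname{Cov}(\psi\mid w)]\,\Omega^{-1}+o(1)$, which is the efficiency bound.*

The dataset is built before the specification is chosen.

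### 4.2. No Savings above the Threshold

Consider a randomized factorial design with $b$ binary attributes, so that $x$ is uniform on $\{\pm1\}^b$. The choice is binary and coded $y=\pm1$. The AI decides by the first attribute, $z=x_1$, and $n=\infty$.

Fix $\rho\in(0,1)$, and let $\tau_m\to0$ with $\sqrt m\,\tau_m\to\infty$. Human choices are known to lie in
$$\mathcal G_m=\big\{g:\ |\mathbb E[y\mid x]-\rho x_1|\le\tau_m\text{ for all }x\big\}.$$
Thus humans nearly follow a known logit model, and the AI picks their most likely option.

For $S\subseteq\{1,\dots,b\}$, put $\chi_S(x)=\prod_{i\in S}x_i$ and $h_S=y\,\chi_S(x)$. These statistics are the main effects and interactions. A logit fitted to a dataset $Q$ with the single feature $\chi_S$ satisfies $\tanh(\hat\beta/2)=Qh_S$. Let
$$\mathcal H=\{h_S:|S|\le 2r+1\},\qquad M=|\mathcal H|,\qquad D=\sum_{i\le r}\binom bi,$$
where $b$ and $r$ may depend on $m$.

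**Theorem 4.4 (Threshold for Data Augmentation).** *In this setting:*

*(i) The debiased estimator with working model $\mathbb E[y\mid x]=\rho x_1$ satisfies $\limsup m\,\mathsf{Risk}(\hat\nu)\le1-\rho^2$, for all $b$ and $r$.*

*(ii) If $M/m\to0$, its projection satisfies $\limsup m\,\mathsf{Risk}(\hat Q)\le1-\rho^2$.*

*(iii) If $D/m\to\infty$, then*
$$\lim_{m\to\infty}\ m\inf_Q\mathsf{Risk}(Q)=1,$$
*where the infimum is over all augmented datasets. The human sample alone attains this limit.*

With $r=b$ we have $M=D=2^b$, so parts (ii) and (iii) meet at $M\asymp m$. For example, if $\rho=0.9$, debiasing saves 81% of the human responses. A dataset keeps all of this saving below the threshold and none of it above. Taking $r=1$ shows that interactions of order three already cause the loss when there are enough attributes.

The intuition is as follows. To respond to a small effect in any one of many directions, a dataset must respond to each human answer at the task where that answer was given. The debiased estimator does this by subtracting weight $1/m$ from the AI's answer whenever a human disagrees. A dataset can subtract only weight that it would otherwise have placed there. Each of the $m$ human tasks therefore needs weight about $1/m$, and nothing is left for synthetic records.

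For relabelings the loss is larger, and it occurs for every list of interactions, including main effects alone.

**Proposition 4.5 (Relabeling above the Threshold).** *Let $\mathcal H$ consist of any $M\ge m$ distinct statistics $h_S$, and suppose that $\sqrt{\log(M/m)/m}\le\tau_m\le1-\rho$. Every relabeling $Q$ satisfies*
$$\sqrt{m\,\mathsf{Risk}(Q)}\ \ge\ \sqrt{(1-\rho^2)\log(M/m)}-2 .$$

As $M/m\to\infty$, every first stage for AAE is therefore worse than the human sample by an unbounded factor. The logarithm in Theorem 4.2 cannot be removed.

### 4.3. The Minimax Rate

A sufficiently accurate AI remains useful above the threshold. To quantify this, fix $k\ge1$ and $c\in(0,1/2]$, take $n=\infty$, and let
$$\mathcal G(\eta)=\big\{g:\ \mathbb P(y\ne z)\le\eta,\quad \mathbb P(y=z\mid w)\ge c\text{ for all }w\big\}.$$
The AI's errors may otherwise depend on the task in any way. Define
$$\mathfrak R_{\rm data}(m,M,\eta)=\sup_{P_W,\ |\mathcal H|\le M}\ \inf_Q\ \mathsf{Risk}(Q),$$
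where the infimum is over augmented datasets. Define $\mathfrak R_{\rm all}$ in the same way, but allow arbitrary estimators of the $M$ means.

**Theorem 4.6 (Price of Producing a Dataset).** *For all $m\ge1$, $M\ge1$ and $\eta\in(0,1]$,*
$$\mathfrak R_{\rm data}\asymp\min\Big\{\eta^2,\ \frac1m,\ \frac\eta m\log\Big(e+\frac M{\eta m}\Big)\Big\},\qquad \mathfrak R_{\rm all}\asymp\min\Big\{\eta^2,\ \frac\eta m\Big\}.$$
*The constants in the lower bounds are absolute. Those in the upper bounds depend only on $c$ and $k$.*

The three terms are attained by the raw AI data, the raw human data and the projected relabeling, respectively. In the worst case, no other construction improves on the best of these by more than a constant factor.

The quantity $\eta m$ bounds the expected number of observed disagreements. When it is large, a dataset supports a number of statistics proportional to it at no cost in rate. Beyond that, the effective number of human responses is of order
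$$\max\Big\{\frac1{\eta^{2}},\ m,\ \frac{m}{\eta\log(e+M/(\eta m))}\Big\}.$$

## 5. General Discussion

The results give a rule for choosing between correcting labels and correcting estimating equations. If the relevant statistics can be listed and are few relative to the human sample, a dataset loses nothing and needs no correct first stage. If the data must serve open-ended analysis, no dataset can promise the savings of debiasing. The human and AI responses should then be released separately, so that each user can debias their own estimate.

Our lower bounds concern the worst statistic on the list. They are compatible with gains in error averaged over coefficients, such as those measured by WZZ, and with gains under a correct low-dimensional first stage. They also rely on independently sampled tasks, and we do not claim them for designs that deliberately repeat tasks. The exact saving when $M/m$ tends to a positive constant remains open, as does the exact threshold for interactions of fixed order. We have not evaluated the procedure empirically.

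## Appendix A. Supporting Arguments for the Upper Bounds

### A.1. Two Lemmas

For $a\in\mathbb R^M$ with $\|a\|_1\le1$, define
$$f_a=\sum_l a_lh_l,\qquad F_a(w,j)=\max_{j'}f_a(w,j')-f_a(w,j)\in[0,2].$$
All suprema over $a$ are over this $\ell_1$ ball.

**Lemma A.1 (Duality).** $\Delta=\max_a(-\hat\nu F_a)$.

**Proof.** The relabelings form a polytope. By the minimax theorem,
$$\Delta=\min_Q\max_a(\hat\nu-Q)f_a=\max_a\Big[\hat\nu f_a-P_n\max_jf_a(w,j)\Big].$$
Since $\sum_j\tilde g_j=1$, the measures $\hat\nu$ and $P_n$ agree on functions of $w$ alone. The bracket therefore equals $-\hat\nu F_a$. ∎

For the next lemma, let $(w,\pi)$ be a random pair with $\pi\in\mathbb R_+^{k+1}$, $\sum_j\pi_j\le1$ and $\mathbb E\sum_j\pi_j\le\eta$. Put $\Pi F=\mathbb E\sum_j\pi_jF(w,j)$. Let $\Pi_mF$ be the corresponding average over $m$ i.i.d. copies.

**Lemma A.2 (Relative Deviations).** *Let $\delta\in(0,1]$, $\mu=\eta m\ge1$ and*
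$$Z=\sup_a\big(|\Pi_mF_a-\Pi F_a|-\delta\,\Pi F_a\big)_+ .$$
*Then $\mathbb EZ^2\le C\,(\eta/m)\,\lambda(M/\mu)$, where $C$ depends only on $\delta$ and $k$.*

**Proof.** Set $\gamma=\delta/20$, $t_0=\sqrt{\lambda(M/\mu)/\mu}$ and $t_i=2^it_0$. Let $J$ be the largest index with $t_J<2$. If there is none, all sums over $i\le J$ are empty. With $G_i(v)=\min\{(v-t_i)_+,t_i\}$,
$$v=\min\{v,t_0\}+\sum_{i\le J}G_i(v)\qquad\text{for }v\in[0,2].$$

*Step 1: approximating each level.* Each $a$ is the mean of a distribution on the $2M$ signed coordinate vectors. Let $a_i$ be the average of $N_i=B(i+1)\lceil t_i^{-2}\rceil$ independent draws from this distribution, where $B$ is a positive integer. In this step, probabilities and expectations refer to these draws.

Fix $(w,j)$ and put $\zeta_i=|F_{a_i}(w,j)-F_a(w,j)|$. Then $\zeta_i\le2\max_{j'}|f_{a_i}(w,j')-f_a(w,j')|$, so Hoeffding's inequality gives
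$$\mathbb P(\zeta_i>s)\le2(k+1)e^{-N_is^2/8}.$$
Choose $B$, depending only on $\delta$ and $k$, so that $\mathbb E\zeta_i\le\gamma t_i$ and $\mathbb P(\zeta_i>t_i/2)\le4^{-i-1}$ for all $i$.

If $t_i\le2F_a(w,j)$, then $|\mathbb EG_i(F_{a_i})-G_i(F_a)|\le\gamma t_i$, because $G_i$ is 1-Lipschitz. These values $t_i$ sum to at most $4F_a(w,j)$. For every other $i$, we have $G_i(F_a)=0$ and $\mathbb EG_i(F_{a_i})\le t_i4^{-i-1}=t_02^{-i-2}$. Hence $\bar F_a=\sum_{i\le J}\mathbb EG_i(F_{a_i})$ satisfies, pointwise,
$$|\bar F_a-F_a|\le4\gamma F_a+2t_0. \tag{A.1}$$

*Step 2: counting the approximations.* As $a$ and the draws vary, $a_i$ takes at most $e^{H_i}$ values, where
$$H_i=\log\binom{2M+N_i}{N_i}\le3N_i\,\lambda(M/N_i).$$
The inequality follows from $\binom ps\le(ep/s)^s$, with $s=N_i$ if $N_i\le M$ and $s=2M$ otherwise. Put $v_i=Mt_i^2/(i+1)$. Since $M/N_i\le v_i$ and $\lceil t_i^{-2}\rceil\le5t_i^{-2}$ for $i\le J$,
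$$t_iH_i\le C(i+1)\lambda(v_i)/t_i .$$
We claim that
$$\sum_{i\le J}t_iH_i\le C\mu t_0. \tag{A.2}$$

Suppose first that $M\ge\mu$. Put $\ell=\log(eM/\mu)$, so that $t_0^2=\ell/\mu$. Then $v_i\le4^i\ell M/\mu$, which gives $\lambda(v_i)\le2(i+1)\ell$. The sum is at most $C\ell t_0^{-1}\sum_i(i+1)^22^{-i}\le C\mu t_0$.

Now suppose that $M<\mu$. Put $\ell=\log(e\mu/M)$, so that $\mu t_0=\sqrt{M\ell}$. We have
$$\frac{(i+1)\lambda(v_i)}{t_i}=\sqrt{M(i+1)}\,\frac{\lambda(v_i)}{\sqrt{v_i}}\le C\sqrt{M(i+1)}\,\min\{v_i,1/v_i\}^{1/4}.$$
Also $v_{i+1}\ge2v_i$ and $v_0\ge e^{-2\ell}$. The first index $i_*$ with $v_{i_*}\ge1$ is therefore at most $4\ell$, and $\min\{v_i,1/v_i\}\le2^{1-|i-i_*|}$. The sum is at most $C\sqrt{M(i_*+1)}\le C\sqrt{M\ell}$. This proves (A.2).

*Step 3: concentration.* For a fixed function $0\le G\le t$, Bernstein's inequality gives, with probability at least $1-2e^{-s}$,
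$$|\Pi_mG-\Pi G|\le\sqrt{\frac{2ts\,\Pi G}m}+\frac{ts}{3m}\le\gamma\,\Pi G+\frac{ts}{\gamma m}.$$
Fix $\omega>0$. Apply this bound to every possible function $G_i(F_{a_i})$, with $s=H_i+J-i+\omega$. All these bounds hold together with probability at least $1-4e^{-\omega}$. On that event, average over $a_i$, sum over $i$ and use (A.2). For every $a$,
$$|\Pi_m\bar F_a-\Pi\bar F_a|\le\gamma\,\Pi\bar F_a+U,\qquad U=C(\mu t_0+1+\omega)/m .$$
Combining this with (A.1) yields
$$(1-4\gamma)|\Pi_mF_a-\Pi F_a|\le10\gamma\,\Pi F_a+U+4t_0(\Pi_m1+\eta).$$
Since $10\gamma/(1-4\gamma)\le\delta$, we obtain $Z\le2U+8t_0(\Pi_m1+\eta)$ on this event.

Finally, $\mu t_0\ge1$ and $\mathbb E(\Pi_m1)^2\le\eta^2+\eta/m\le2\eta^2$. Integrating the tail in $\omega$ gives $\mathbb EZ^2\le C\eta^2t_0^2=C(\eta/m)\lambda(M/\mu)$. ∎

### A.2. Proofs of Main Results

**Proof of Theorem 4.2.** Let $\tilde F_a(w)=\sum_j\tilde g_j(w)F_a(w,j)$. Apply Lemma A.2 three times with $\eta=1$ and $\delta=c/3$:

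- to the primary data with $\pi_j=\mathbb 1\{y=j\}$;
- to the primary data with $\pi=\tilde g(w)$;
- to the auxiliary data with $\pi=\tilde g(w)$.

Call the resulting variables $Z_1,Z_2,Z_3$, with $Z_3=0$ if $n=\infty$. Each has second moment at most $C\lambda(M/m)/m$, because $n\ge m$ and $\lambda$ is increasing. For every $a$,
$$-\hat\nu F_a=P_m\tilde F_a-P_n\tilde F_a-P_mF_a\le2\delta P\tilde F_a-(1-\delta)PF_a+Z_1+Z_2+Z_3 .$$
Since $F_a\ge0$, Assumption 4.1 gives $P\tilde F_a\le PF_a/c$. The first two terms on the right therefore have a nonpositive sum. By Lemma A.1, $\Delta\le Z_1+Z_2+Z_3$. The second claim follows from Minkowski's inequality. ∎

**Proof of Corollary 4.3.** The score $\psi$ equals the vector of the $d$ selected statistics minus a function of $x$. The measures $\hat Q$ and $\hat\nu$ agree on functions of $x$, so
$$\|\hat Q\psi-\hat\nu\psi\|_\infty\le\Delta=o_P(m^{-1/2}).$$
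As $\psi$ is bounded and $P\psi=0$, the gradient $\hat Q\psi$ of the objective at $\beta^*$ is $O_P(m^{-1/2})$.

The Hessian of the objective does not involve the labels. It is a $P_n$-average of bounded matrices that are uniformly Lipschitz in $\beta$. It therefore equals $-\Omega+o_P(1)$ uniformly on $\|\beta-\beta^*\|\le m^{-1/4}$. With probability tending to one, the objective is smaller on the boundary of this ball than at its center. By concavity, the maximizer then lies inside. Expanding the first-order condition gives the first claim.

For the second, $m\operatorname{Cov}(\hat\nu\psi)=\operatorname{Cov}(\psi-\tilde\psi)+(m/n)\operatorname{Cov}(\tilde\psi)$, and $\tilde\psi-\mathbb E[\psi\mid w]\to0$ in $L_2$. ∎

**Proof of Theorem 4.4(i) and (ii).** For every $S$ and every $g\in\mathcal G_m$,
$$mV(h_S)\le\mathbb E(y-\rho x_1)^2\le1-\rho^2+2\tau_m .$$
This proves (i). For large $m$, Assumption 4.1 holds throughout $\mathcal G_m$ with $c=1/2$, so Theorem 4.2 gives (ii). ∎

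**Proof of the upper bounds in Theorem 4.6.** The raw AI data have error at most $2\eta$. The human sample has risk at most $1/m$. PPI has risk at most $4\eta/m$. This proves the bound on $\mathfrak R_{\rm all}$. It also proves the bound on $\mathfrak R_{\rm data}$ when $\eta m<1$, since $\eta^2$ is then the smallest term.

For $\eta m\ge1$, project the PPI estimator. Apply Lemma A.2 with $\pi_j=\mathbb 1\{j=z\ne y\}$ and $\delta=c$. For $g\in\mathcal G(\eta)$ we have $\Pi F_a\le(1-c)\mathbb EF_a(w,z)$. Using $F_a\ge0$,
$$-\hat\nu F_a\le\Pi_mF_a-\mathbb EF_a(w,z)\le\big[(1+c)(1-c)-1\big]\mathbb EF_a(w,z)+Z\le Z .$$
Hence $\Delta\le Z$ and $\mathsf{Risk}(\hat Q)\le8\eta/m+C(\eta/m)\lambda(M/(\eta m))$. Since $\lambda(t)\le2\log(e+t)$, this gives the third term. ∎

## Appendix B. Supporting Arguments for the Lower Bounds

### B.1. An Inequality Satisfied by Every Dataset

Let $G=\{\pm1\}^b$, a group under coordinatewise multiplication. With probability $q$, the task $x$ is uniform on $G$. Otherwise it is a dummy task, at which $y=z$ and all statistics vanish. Two options are in use, coded $\pm1$, and all statistics vanish on any other option. The AI label is a fixed function $z(x)$, and $u=y\,z(x)$ records agreement.

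Let $\mathcal C$ be a finite list of functions $\chi:G\to\{\pm1\}$, and write $\operatorname{Ave}$ for the average over the list. Assume that there are unit vectors $\Phi(x)\in\mathbb R^D$ with
$$\operatorname{Ave}\chi(x)\chi(x')=\langle\Phi(x),\Phi(x')\rangle^2,\qquad \mathbb E\langle\Phi(x),\Phi(x')\rangle^2=1/D. \tag{B.1}$$
The first identity is for all $x,x'\in G$. The second is for independent uniform $x,x'$. The statistics are $h_\chi=u\chi(x)$ for $\chi\in\mathcal C$, together with $h_0=\mathbb 1\{x\in G,\ u=-1\}$.

Fix $p\in(0,1/2]$ and $\theta\in(0,1]$. For $x\in G$, the probability that $u=-1$ is $p$ under the law $P_0$, and $p(1\mp\theta\chi(x))$ under the law $P_\chi^\pm$. Put
$$\kappa=\frac p{1-p},\qquad\mu=mq,\qquad K=\theta\sqrt{\mu\kappa},\qquad\alpha=\sqrt{\mu/D}.$$

For an observation with $x_i\in G$, let $s_i=\kappa$ if $u_i=1$ and $s_i=-1$ if $u_i=-1$. Let $s_i=0$ at the dummy task. Under $P_0$, conditionally on any $x_i\in G$, the variable $s_i$ has mean zero and second moment $\kappa$. The likelihood ratio of the sample under $P_\chi^\pm$ against $P_0$ is
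$$L_\chi^\pm=\prod_{i=1}^m\big(1\pm\theta s_i\chi(x_i)\big).$$

Write $s_I=\prod_{i\in I}s_i$. Let $\sum'_I$ denote summation over sets $I\subseteq\{1,\dots,m\}$ of odd size at least three. Terms that involve the dummy task are zero. Define the nonlinear remainder
$$\mathcal E=\mathbb E_0\operatorname{Ave}\Big[Qh_\chi\sum\nolimits'_I\theta^{|I|}s_I\prod_{i\in I}\chi(x_i)\Big].$$

**Lemma B.1 (Positivity Inequality).** *Suppose that an augmented dataset $Q$ has mean squared error at most $R$ for each of these statistics, under $P_0$ and under every $P_\chi^\pm$. Then $\epsilon=\sqrt{\mu R}/q$ satisfies*
$$1\le(\epsilon+\alpha)(1+2\alpha)+\frac{2\epsilon+\sqrt\mu\,\mathcal E/q}{K\sqrt\kappa}. \tag{B.2}$$

**Proof.** Let $\mathbf T(x)=\Phi(x)\Phi(x)^\top$, with $\mathbf T=0$ at the dummy task. Let $Q(x,u)$ be the weight that $Q$ gives to task $x$ with agreement $u$, and put
$$\mathbf N=\sum_{x\in G}\ \sum_{u=\pm1}Q(x,u)\,u\,\mathbf T(x).$$
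We use the trace inner product and the Schatten norms $\|\cdot\|_s$, so $\|\cdot\|_2$ is the Frobenius norm. By (B.1),
$$\|\mathbf N\|_2^2=\operatorname{Ave}(Qh_\chi)^2,\qquad\langle\mathbf N,\mathbf T(x)\rangle=\operatorname{Ave}\big[Qh_\chi\,\chi(x)\big],\qquad\operatorname{Ave}(P_0h_\chi)^2\le q^2/D.$$
The first and third relations give
$$W:=\big(\mathbb E_0\|\mathbf N\|_2^2\big)^{1/2}\le\sqrt R+\frac q{\sqrt D}=\frac{q(\epsilon+\alpha)}{\sqrt\mu}. \tag{B.3}$$

We have $P_\chi^\pm h_\chi=P_0h_\chi\pm2qp\theta$, and the bias of $Qh_\chi$ is at most $\sqrt R$ under both laws. Hence
$$\mathbb E_0\big[Qh_\chi(L_\chi^+-L_\chi^-)/2\big]\ge2qp\theta-\sqrt R.$$
Expanding the products and averaging over $\chi$ gives
$$2qp\theta-\sqrt R\le\theta\,\mathbb E_0\Big\langle\mathbf N,\sum_is_i\mathbf T(x_i)\Big\rangle+\mathcal E. \tag{B.4}$$

Decompose
$$\sum_is_i\mathbf T(x_i)=\kappa\mathbf A-(1-\kappa)\mathbf B,\qquad \mathbf A=\sum_iu_i\mathbf T(x_i),\qquad \mathbf B=\sum_{i:u_i=-1}\mathbf T(x_i).$$
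By (B.1), $\mathbb E_0\|\mathbf A\|_2^2\le\mu+\mu^2/D\le\mu(1+\alpha)^2$.

Write $\mathbf B=\mathbf B_1+\mathbf B_2$, where $\mathbf B_1$ is obtained by truncating the eigenvalues of $\mathbf B$ at one. Then $0\le\langle\mathbf T(x),\mathbf B_1\rangle\le1$ for all $x$. Because the weights of $Q$ are nonnegative,
$$-\langle\mathbf N,\mathbf B_1\rangle\le Qh_0 .$$
Moreover, $\mathbb E_0Qh_0\le qp+\sqrt R$.

The nonzero eigenvalues of $\mathbf B$ are those of the Gram matrix $\boldsymbol\Gamma$ of the vectors $\Phi(x_i)$ with $u_i=-1$. Therefore
$$\mathbb E_0\|\mathbf B_2\|_2^2\le\mathbb E_0\|\boldsymbol\Gamma-\mathbf I\|_2^2\le(\mu p)^2/D\le\kappa^2\mu\alpha^2 .$$

Substitute these bounds in (B.4) and apply the Cauchy–Schwarz inequality:
$$2qp\theta-\sqrt R\le\theta\Big[\kappa W\sqrt\mu\,(1+2\alpha)+(1-\kappa)qp+\sqrt R\Big]+\mathcal E .$$
Since $p(1+\kappa)=\kappa$ and $\theta\le1$, this implies
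$$q\kappa\theta\le\theta\kappa W\sqrt\mu\,(1+2\alpha)+2\sqrt R+\mathcal E.$$
Divide by $q\kappa\theta=qK\sqrt{\kappa/\mu}$ and use (B.3). ∎

### B.2. Proofs of Main Results

Below, $x_I=\prod_{i\in I}x_i$ is the group product of the sampled tasks indexed by $I$.

**Proof of Theorem 4.4(iii).** The human sample has risk at most $1/m$. It therefore suffices to show that every sequence of datasets with $R=\mathsf{Risk}(Q)\le1/m$ has $\liminf mR\ge1$.

Take $q=1$ and $p=(1-\rho)/2$, and let $z(x)$ be the first attribute. Fix $K>0$, so that $\theta=K/\sqrt{m\kappa}$. For large $m$ we have $\theta\le1$, and $P_0$ and all $P_\chi^\pm$ lie in $\mathcal G_m$ because $\sqrt m\,\tau_m\to\infty$.

Let $\mathcal C$ list the products $\chi_S\chi_{S'}$ over all ordered pairs with $|S|,|S'|\le r$. Then (B.1) holds with $\Phi(x)=D^{-1/2}(\chi_S(x))_{|S|\le r}$. Each $h_\chi$ belongs to $\mathcal H$, and $h_0=(1-h_{\{1\}})/2$. Thus Lemma B.1 applies, with $\epsilon=\sqrt{mR}\le1$ and $\alpha\to0$. It remains to bound $\mathcal E$.

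Every $\chi\in\mathcal C$ is multiplicative, so
$$\mathcal E=\mathbb E_0\langle\mathbf N,\mathbf Y\rangle,\qquad\mathbf Y=\sum\nolimits'_I\theta^{|I|}s_I\mathbf T(x_I).$$
Since $Q$ is a probability measure, $\|\mathbf N\|_1\le1$. Hölder's inequality for Schatten norms gives
$$\langle\mathbf N,\mathbf Y\rangle\le\|\mathbf N\|_{4/3}\|\mathbf Y\|_4\le\|\mathbf N\|_1^{1/2}\|\mathbf N\|_2^{1/2}\|\mathbf Y\|_4.$$
Taking expectations and using (B.3),
$$\sqrt m\,\mathcal E\le(\epsilon+\alpha)^{1/2}\big(m\,\mathbb E_0\operatorname{tr}\mathbf Y^4\big)^{1/4}. \tag{B.5}$$

Under $P_0$, the $s_i$ are independent of the tasks. With $I_5=I_1$,
$$\mathbb E_0\operatorname{tr}\mathbf Y^4=\sum\nolimits'_{I_1,\dots,I_4}\mathbb E_0\Big[\prod_{j=1}^4\theta^{|I_j|}s_{I_j}\Big]\ \mathbb E\Big[\prod_{j=1}^4\langle\Phi(x_{I_j}),\Phi(x_{I_{j+1}})\rangle\Big].$$
We have $\mathbb E_0s_i=0$ and $|\mathbb E_0s_i^j|\le\kappa$ for $j=2,3,4$. The terms in which all four sets are equal contribute at most
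$$\sum_{j\ge3}(m\theta^4\kappa)^j/j!=O(m^{-3}).$$

In every other term, at least two of the four pairs $(I_j,I_{j+1})$ consist of different sets. For different nonempty sets $I$ and $I'$, the products $x_I$ and $x_{I'}$ are independent and uniform. By Cauchy–Schwarz and (B.1), the second expectation is then at most $1/D$ in absolute value.

The absolute values of the first expectation, summed over all quadruples of subsets, factor over observations. Their sum is at most
$$\big(1+6\theta^2\kappa+4\theta^3\kappa+\theta^4\kappa\big)^m\le e^{11K^2}.$$
Hence $m\,\mathbb E_0\operatorname{tr}\mathbf Y^4\le O(m^{-2})+e^{11K^2}m/D\to0$.

By (B.5) and (B.2), $\liminf\epsilon\ge\big(1+2/(K\sqrt\kappa)\big)^{-1}$. Letting $K\to\infty$ completes the proof. ∎

**Proof of Proposition 4.5.** Let $P_0$ be the law with $\mathbb E[y\mid x]=\rho z(x)$. A relabeling satisfies $Qh_S=\mathbb E_x[\hat f(x)\chi_S(x)]$ for some function with $|\hat f|\le1$. Bessel's inequality gives $\sum_S(Qh_S-P_0h_S)^2\le4$. Some $h_S\in\mathcal H$ therefore has $\mathbb E_0(Qh_S-P_0h_S)^2\le4/M$.

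Let $P_1\in\mathcal G_m$ have $\mathbb E[y\mid x]=\rho z(x)+v\chi_S(x)$, where $v=\sqrt{(1-\rho^2)\log(M/m)/m}$. The likelihood ratio of the sample has second moment $(1+v^2/(1-\rho^2))^m\le M/m$ under $P_0$. By Cauchy–Schwarz,
$$|\mathbb E_1Qh_S-P_0h_S|\le2/\sqrt m.$$
Since $P_1h_S=P_0h_S+v$, the bias under $P_1$ is at least $v-2/\sqrt m$ in absolute value. ∎

**Proof of the lower bounds in Theorem 4.6.** First take one task and the statistic $\mathbb 1\{y\ne z\}$. Compare the disagreement probabilities $\eta/4$ and $\eta/4+\tfrac14\min\{\eta,\sqrt{\eta/m}\}$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/3$. Le Cam's two-point method gives
$$\mathfrak R_{\rm data}\ge\mathfrak R_{\rm all}\gtrsim\min\{\eta^2,\eta/m\}.$$

The claimed rate for $\mathfrak R_{\rm data}$ is $\eta\Lambda/m$, where
$$\Lambda=\min\big\{\eta m,\ 1/\eta,\ \log(e+M/(\eta m))\big\}.$$
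The two-point bound covers $\Lambda<20$. Assume that $\Lambda\ge20$, and put $L=\Lambda/5\ge4$.

*Parameters.* In the construction of Section B.1, take
$$p=\frac1{L+1},\qquad q=\frac{\eta L}2,\qquad\theta^2=\frac{2L}{\eta m}.$$
Then $q\le1$, $\theta\le1$, $\kappa=1/L$, $K^2=L$ and $\mu=\eta mL/2\ge L$. Under every law in the construction, the disagreement probability is at most $2p\le1/2$ at each task and at most $2qp\le\eta$ overall. All these laws therefore belong to $\mathcal G(\eta)$.

Choose $D=2^b\in[100\mu e^L,200\mu e^L)$, so that $\alpha\le1/10$. Put $J=\lceil2e^L\rceil$.

*Statistics.* For sign functions $\xi_1,\dots,\xi_J$ on $G$, let $\mathcal C$ list the products $\xi_l\chi_S$ over all $l\le J$ and all $S$. Then (B.1) holds, with $\Phi(x)$ the coordinate vector indexed by $x$. The number of statistics is at most
$$JD+1\le301\,\eta mLe^{2L}\le\eta m\,e^{4L}\le\eta m\,(e^{5L}-e)\le M .$$

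*The remainder.* Averaging over $S$ first gives $\mathcal E=\mathbb E_0\langle\mathbf N,\mathbf Y\rangle$, where now
$$\mathbf Y=\sum\nolimits'_I\theta^{|I|}s_Ic_I\mathbf T(x_I),\qquad c_I=\frac1J\sum_{l=1}^J\xi_l(x_I)\prod_{i\in I}\xi_l(x_i).$$
Given the tasks, the variables $s_I$ are orthogonal. Thus
$$\mathbb E_0\|\mathbf Y\|_2^2=\sum\nolimits'_I(\theta^2q\kappa)^{|I|}\ \mathbb E\big[c_I^2\ \big|\ x_i\in G\text{ for all }i\in I\big].$$

Draw all the values $\xi_l(x)$ as independent uniform signs, and let $i_0$ be the smallest index in $I$. Suppose that $x_{i_0}$ differs from $x_I$ and from every other $x_i$ with $i\in I$. Then $c_I$ is an average of $J$ independent uniform signs, so $\mathbb E_\xi c_I^2=1/J$. Each of the $|I|$ excluded coincidences has probability $1/D$, and $|c_I|\le1$ always. Therefore
$$\mathbb E_\xi\mathbb E_0\|\mathbf Y\|_2^2\le\sum_{j\ge3}\frac{L^j}{j!}\Big(\frac1J+\frac jD\Big)\le e^L\Big(\frac1J+\frac LD\Big)\le1 .$$
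Fix signs for which $\mathbb E_0\|\mathbf Y\|_2^2\le1$. This choice does not depend on $Q$. By Cauchy–Schwarz and (B.3), $\sqrt\mu\,\mathcal E/q\le\epsilon+\alpha$.

*Conclusion.* Since $K\sqrt\kappa=1$, Lemma B.1 gives $1\le2.2(\epsilon+0.1)+2\epsilon$, so $\epsilon\ge1/6$. Every augmented dataset therefore satisfies
$$\mathsf{Risk}(Q)=\frac{\epsilon^2q}m\ge\frac{\eta\Lambda}{360\,m}. \qquad ∎$$
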